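\documentclass[oneside,11pt]{article}
\usepackage{times,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent\textbf{Proof:}\ \ }
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Optimal Coding of Random Projections\\ for Training Linear Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded random projections are a common way to store a training set. We determine how accurate a linear classifier can be when each of its $n$ training examples is coded separately with $B$ bits, optimizing over \textbf{all} coding schemes and all learning algorithms. For data with a small margin $\gamma$ and random label noise, the best test error is $e^{-(1+o(1))L}$ for an explicit exponent $L$. When $B\gg\ln n$, the exponent is $L\approx0.9997\,(B\gamma^2)^{1/4}(\ln n)^{3/4}$. Without label noise, the same formula is correct to within a factor of two. It follows that polynomially many examples suffice exactly when $B=\Omega(\gamma^{-2}/\ln^3(1/\gamma))$; the best earlier lower bound was about $\gamma^{-2/5}$. The optimal exponent is attained by a \textbf{threshold-and-hash} code. The familiar \textbf{1-bit} (sign) code attains a constant fraction of it, and at least $82\%$ when $B\gg\ln n$. The lower bound rests on a weighted form of complex hypercontractivity.
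\end{abstract}

\section{Introduction}

A high-dimensional training set can be stored compactly by projecting every example onto a few Gaussian directions and quantizing the results. Li, Mitzenmacher and Shrivastava~\cite{LMS} compared several such \textbf{coding} schemes, including uniform quantization, a 2-bit scheme, and the 1-bit scheme $h_1$ that keeps only signs. They analyzed the schemes for similarity estimation and tested them on an application, training a linear SVM from the coded data. We study the question behind those experiments. Given $n$ examples and $B$ bits for each, how good a linear classifier can be trained, and with which code?

Let $(u,Y)$ be a random example, with $u\in\R^D$, $\|u\|=1$ and $Y\in\{-1,1\}$. We assume that some unknown unit vector $\theta^*$ has \emph{margin} $\gamma$, that is, $Y\ip{\theta^*}{u}\ge\gamma$ almost surely. The training set consists of $n$ independent examples whose labels are flipped independently with a known probability $\eta\in[0,1/2)$~\cite{AL}. The observed label is denoted by $\tilde Y$.

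A \emph{$B$-bit scheme} replaces the $i$-th training example by a codeword $h^{(i)}(u_i,\tilde Y_i)\in\{0,1\}^B$. The maps $h^{(1)},\dots,h^{(n)}$ are arbitrary and may be jointly random, but they are chosen independently of the data. The learner sees the maps and the codewords and returns a vector $\hat\theta$. Its test error is $\Pr(Y\ip{\hat\theta}{u}\le0)$ on a fresh example. Define
\[
\mathcal E=\mathcal E_\eta(n,B,\gamma)=\sup_D\ \inf_{\text{scheme, learner}}\ \sup_{\text{distribution}}\ \E[\text{test error}].
\]
We write $\mathcal E^{\rm any}\le\mathcal E$ for the same quantity when the learner may return an arbitrary classifier. This covers the procedure of~\cite{LMS}, which also codes the test point. Throughout, $\phi$ is the standard normal density and $\bar\Phi(t)=\int_t^\infty\phi$.

\subsection{The Optimal Error Exponent}

Put $b=B\ln2$ and define
\begin{align}\label{eq_L}
\Lambda_b(\xi)=\max_{0\le y\le\pi/4}\left\{|\xi|y-b\sin^2y\right\},\qquad
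L^2=\frac{4\gamma}{\pi}\int_{-\infty}^\infty\Big(\tfrac12\ln n-\Lambda_b(\xi)\Big)_+d\xi .
\end{align}

\begin{theorem}\label{thm_main}
For every $\eta\in[0,1/2)$ and $\eps>0$ there is a constant $C_0$ such that the following holds whenever
\begin{align}\label{eq_regime}
\gamma\le1/C_0,\qquad n\ge\gamma^{-C_0},\qquad 1\le B\le\frac{\ln n}{C_0\gamma^2}.
\end{align}
\begin{enumerate}
\item[(a)] $\mathcal E\le C_0\,e^{-(1-\eps)L}$.
\item[(b)] If $\eta>0$, or if $B\le(\ln n)/C_0$, then $\mathcal E\ge C_0^{-1}e^{-(1+\eps)L}$. In the remaining case this holds with $2L$ in place of $L$.
\item[(c)] The bounds in (b) hold for $\mathcal E^{\rm any}$ after the exponent is multiplied by $\sqrt2$.
\item[(d)] If $L\le1/C_0$, then $\mathcal E^{\rm any}\ge1/2-\eps$.
\end{enumerate}
The lower bounds already hold in dimension $D=O(\gamma^{-2}\ln n)$.
\end{theorem}
\pf See Sections~\ref{sec_upper} and~\ref{sec_lower}.\hfill$\Box$\\

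By Lemma~\ref{lem_facts} below,
\begin{align}\label{eq_order}
L\asymp\sqrt\gamma\,\ln n+(B\gamma^2)^{1/4}(\ln n)^{3/4}.
\end{align}
Thus (\ref{eq_regime}) covers all code lengths from one bit up to the point where the error becomes a fixed negative power of $n$. Since $\Lambda_b(\xi)=\pi|\xi|/4-b/2$ for $|\xi|\ge b$, and $\Lambda_b(\xi)\sim\xi^2/(4b)$ for $|\xi|\ll b$, the two limiting forms are
\begin{align}
L&\sim\frac2\pi\sqrt\gamma\,\ln n&&\text{if }B/\ln n\to0,\\ \label{eq_largeB}
L&\sim\left(\frac{128\ln2}{9\pi^2}\,B\gamma^2\ln^3n\right)^{1/4}&&\text{if }B/\ln n\to\infty .
\end{align}

\begin{corollary}\label{cor}
Fix $\eta\in[0,1/2)$ and a target error $\alpha\in(0,1/2)$. Let $n^*$ be the smallest $n$ with $\mathcal E\le\alpha$. For small $\gamma$, uniformly over $1\le B\le\gamma^{-2}$,
\[
\ln\frac{n^*}{\gamma}\ \asymp\ \ln\frac1\gamma+\min\left\{\gamma^{-1/2},\ (B\gamma^2)^{-1/3}\right\}.
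\]
In particular, $n^*$ is polynomial in $1/\gamma$ if and only if $B=\Omega\big(\gamma^{-2}/\ln^3(1/\gamma)\big)$. The same holds for $\mathcal E^{\rm any}$.
\end{corollary}
\pf By (\ref{eq_order}), $L$ is large when $\ln n$ is a large multiple of the minimum above, and small when $\ln n$ is a small multiple of it. Apply parts (a) and (d) for $n\ge\gamma^{-C_0}$, and use monotonicity in $n$.\hfill$\Box$

\subsection{Threshold-and-Hash Coding}

The optimal code has one parameter $T$. Draw a threshold $t$ uniformly from $[0,T]$, independent standard Gaussian vectors $r_1,r_2,\dots$, and a uniformly random function $H:\mathbb N\to\{0,1\}^B$. A unit vector $v$ is coded by
\begin{align}\label{eq_code}
h_T(v)=H(J),\qquad J=\min\{j:\ip{r_j}{v}>t\}.
\end{align}
We apply this to the signed example $\tilde Yu$, after one shared dimension reduction. The random choices in (\ref{eq_code}) are made afresh for every example.

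The ingredients of $h_T$ are known. The index $J$ is the spherical hash used in~\cite{AR}, and shortening a minimum index to a few bits is the idea of $b$-bit minwise hashing~\cite{LK}. Indices of large Gaussian samples, and shortened indices, were used in~\cite{HS,HLPS} to estimate a single correlation. Our contribution is the decoder, which makes use of the random threshold, and the proof that no other code has a better exponent.

\subsection{Advantages over Earlier Bounds}

Random projection to $O(\gamma^{-2}\ln(1/\alpha))$ dimensions preserves a margin on all but an $\alpha$ fraction of the data~\cite{AV}. So roughly $\gamma^{-2}$ bits per example suffice. The closest lower bound that we know is due to Dagan and Feldman~\cite{DF}. They showed that learning requires either $B=\Omega(\gamma^{-0.39})$ or $n\ge\exp(\Omega(\gamma^{-0.39}))$, where $0.39$ can be replaced by any number below $2/5$. Their argument passes through statistical queries and loses a factor $2^B$, so it gives no information once $B$ exceeds about $\gamma^{-2/5}$. Theorem~\ref{thm_main} improves on these results in three ways.
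\begin{enumerate}
\item It closes the gap between $\gamma^{-2/5}$ and $\gamma^{-2}$ bits, including the logarithmic factor.
\item It gives the joint dependence on the number of bits, the sample size and the test error.
\item In the cases listed first in (b), it gives the leading constant of the exponent and a code that attains it.
\end{enumerate}

The proofs borrow several ideas. From~\cite{DF} we take the strategy of hiding a direction behind two similarity distributions that the coder cannot tell apart, and the two-block construction in part (d). Learning through unbiased estimates of a smooth loss or its gradient appears in~\cite{CSS,ZMW}. The scale $\gamma^{-1/2}$ is familiar from Chebyshev polynomial constructions for margins~\cite{KS}. Kipnis and Reeves~\cite{KR} showed that random spherical codes behave like additive Gaussian noise; our converse is a statement of this kind for arbitrary codes. Its key inequality belongs to the theory of complex hypercontractivity~\cite{Wei,Jan}, and we prove it by Janson's interpolation method. See~\cite{IK} for general multi-function inequalities of this type.

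\subsection{Organization}

Section~\ref{sec_code} analyzes which functions of the similarity can be estimated from $h_T$. Section~\ref{sec_hyper} gives the matching restriction on arbitrary codes. Section~\ref{sec_margin} relates these statements to margins. Sections~\ref{sec_upper} and~\ref{sec_lower} prove Theorem~\ref{thm_main}, and Section~\ref{sec_h1} treats the 1-bit scheme. Sections~\ref{sec_future} and~\ref{sec_conclusion} list open questions and conclude. The longer calculations are in the appendices.

\section{Analysis of the Threshold-and-Hash Scheme $h_T$}\label{sec_code}

To compare candidate classifiers $\theta$, the learner has to estimate the average of a nonlinear function of $\rho=\ip{\theta}{v}$ over the data. The natural coordinate turns out to be Fisher's transform $x=\artanh\rho$. In this coordinate, $\Lambda_b(\xi)$ measures the cost of estimating an oscillation of frequency $\xi$.

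\begin{theorem}\label{thm_est}
Let $X>0$, $\xi\in\R$ and $T\ge\max(b,|\xi|)+1$. For every unit vector $\theta$ there is a statistic $Z_\xi(\theta)$, computed from $h_T(v)$ and the random choices in (\ref{eq_code}), with the following property. For every unit vector $v$ with $\ip{\theta}{v}=\tanh x$ and $|x|\le X$,
\[
\left|\E Z_\xi(\theta)-e^{i\xi x}\cosh x\right|\le Ce^{-T},\qquad \E|Z_\xi(\theta)|^2\le CT^5e^{2\Lambda_b(\xi)} .
\]
The constant $C$ depends only on $X$.
\end{theorem}
\pf See Appendix~\ref{app_est}.\hfill$\Box$\\

With $n$ examples we can therefore use, essentially, the frequencies with $\Lambda_b(\xi)<\frac12\ln n$. This is the range of integration in (\ref{eq_L}).

\section{Analysis of an Arbitrary $B$-Bit Scheme}\label{sec_hyper}

Let $a,g'$ be independent standard Gaussian vectors in $\R^d$. For complex $|z|\le1$, let $U_z$ be the operator on $L^2$ of Gaussian measure that multiplies Hermite polynomials of degree $k$ by $z^k$. For real $\rho$ we have $U_\rho f(a)=\E_{g'}f(\rho a+\sqrt{1-\rho^2}\,g')$. Recall that $|\tanh(x+iy)|\le1$ when $|y|\le\pi/4$.

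A randomized $B$-bit code on $\R^d$ is a family of functions $f_\omega\ge0$, $\omega\in\{0,1\}^B$, with $\sum_\omega f_\omega=1$. We discard codewords with $\E f_\omega=0$ and put
\[
P_\zeta=P_\zeta(a,\omega)=U_{\tanh\zeta}f_\omega(a),\qquad P_\mu=\int P_x\,d\mu(x),\qquad \I(F)=\E_a\sum_\omega F(a,\omega).
\]
For real $x$, $P_x(a,\cdot)$ is the distribution, given $a$, of the codeword of
\begin{align}\label{eq_g}
g=a\tanh x+g'/\cosh x .
\end{align}
In particular, $P_0=\E f_\omega$ does not depend on $a$.

\begin{theorem}\label{thm_hyper}
Let $x,x'\in\R$, $|y|\le\pi/4$, and $\kappa=\cos(2y)/\cosh(2x-2x')$. For every $f:\R^d\to[0,1]$ with $\E f>0$,
\begin{align}\label{eq_hyper}
\E\,\frac{|U_{\tanh(x+iy)}f|^2}{(U_{\tanh x'}f)^{\kappa}}\le\E f^{2-\kappa}.
\end{align}
Consequently, every $B$-bit code, in every dimension, satisfies
\begin{align}\label{eq_codebound}
\I\left(\frac{|P_{x+iy}|^2}{P_{x'}+P_0}\right)\le\exp\left(b\min\left\{1,\ 2\sin^2y+2(x-x')^2\right\}\right).
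\end{align}
\end{theorem}
\pf See Appendix~\ref{app_hyper}.\hfill$\Box$\\

\noindent\textbf{Remark:}\ At $x'=x$, the weighted norm of $P_{x+iy}$ is at most $e^{b\sin^2y}$. The function $\Lambda_b$ in Theorem~\ref{thm_est} is the Legendre transform of this same exponent. This is why the upper and lower bounds meet.

\section{From Frequencies to Margins}\label{sec_margin}

We use the convention $\hat f(\xi)=\int e^{-i\xi x}f(x)\,dx$. We write $\delta_x$ for a point mass and $\|\nu\|$ for the total variation norm of a signed measure. For $b>0$ and $A\ge1$, define $W$, $\Xi>0$ and $c$ by
\begin{align}\label{eq_W}
W(\xi)=(A-\Lambda_b(\xi))_+,\qquad \Lambda_b(\Xi)=A,\qquad c=c(A)=\frac1\pi\int W(\xi)\,d\xi .
\end{align}
Thus $W$ is supported on $[-\Xi,\Xi]$, and $L=2\sqrt{c\gamma}$ when $A=\frac12\ln n$.

\begin{lemma}\label{lem_facts}
We have $\Xi\ge A$, $\ \Xi\asymp A+\sqrt{bA}$, $\ A\Xi/\pi\le c\le2A\Xi/\pi$, and $|W'|\le\pi A/\Xi$. Also, $c(rA)\le r^2c(A)$ for $r\ge1$.
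\end{lemma}
\pf For $\xi\ge0$, the maximizer in (\ref{eq_L}) is $\Lambda_b'(\xi)=\frac12\arcsin\min(1,\xi/b)$. It lies between $\frac12\min(1,\xi/b)$ and $\frac\pi4\min(1,\xi/b)$. Integrating gives
\[
\tfrac14\,\Xi\min(1,\Xi/b)\le A\le\tfrac\pi4\,\Xi\min(1,\Xi/b),
\]
which implies the claims about $\Xi$ and $W'$. The bounds on $c$ hold because $W$ is concave on its support and has maximum $A$. The last claim follows from $\Lambda_b(r\xi)\ge r\Lambda_b(\xi)$.\hfill$\Box$\\

The next two lemmas are dual to each other. Both come from the spectral factorization used in Wiener's prediction theory~\cite{Wie}. The first builds a loss function that uses only the available frequencies and rises steeply across the margin.

\begin{lemma}\label{lem_loss}
For $0<\eps<1/10$ and $X>0$ there is a constant $C$ with the following property. Suppose $A\ge2$, $\gamma\le1$, $\gamma\Xi/A\le1/C$ and $c\gamma\ge C$. Then there is a continuous integrable function $\ell\ge0$ with
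\[
|\hat\ell|\le Ce^{W}\mathbf 1_{[-\Xi,\Xi]},\qquad \ell\le C\ \text{ on }[\gamma,\infty),\qquad \ell\ge e^{2(1-3\eps)\sqrt{c\gamma}}\ \text{ on }[-X,0].
\]
\end{lemma}
\pf See Appendix~\ref{app_loss}.\hfill$\Box$\\

The second shows that, at these frequencies, mass at zero can be imitated by mass beyond a gap $\Delta$.

\begin{lemma}\label{lem_nu}
Let $\Delta>0$ and $M=(1+c\Delta)^2e^{2\sqrt{c\Delta}}$. There is a real signed measure $\nu$ with the following properties, where $C$ is an absolute constant.
\begin{enumerate}
\item[(i)] $\nu-\delta_0$ is supported on $[\Delta,\infty)$, $\ \nu(\R)=0$, and $\|\nu\|\le CM$.
\item[(ii)] If $c\Delta\le1$, then $\|\nu-(\delta_0-\delta_\Delta)\|\le C(c\Delta)^{1/4}$.
\item[(iii)] There are $m_j\in L^1(\R)$ and $|y_j|\le\pi/4$, for $j\in\mathbb Z$, such that
\[
S:=\sum_je^{b\sin^2y_j}\|m_j\|_1\le CM\Xi e^{-A},\qquad \int F\,d\nu=\sum_j\int F(x+iy_j)\,m_j(x)\,dx
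\]
for every $F$ that is bounded and analytic on the strip $|\mathrm{Im}\,\zeta|\le1$.
\end{enumerate}
\end{lemma}
\pf See Appendix~\ref{app_nu}.\hfill$\Box$

\section{Training a Linear Classifier with $h_T$}\label{sec_upper}

\noindent\textbf{Conventions.} From now on we fix $\eta$ and a small $\eps$, and we assume (\ref{eq_regime}). It is enough to prove Theorem~\ref{thm_main} with an absolute multiple of $\eps$ in place of $\eps$. Constants $C$ may depend on $\eps$ and $\eta$ but not on $C_0$. The symbol $o(1)$ denotes a quantity that tends to zero as $C_0\to\infty$, uniformly over (\ref{eq_regime}). For $A\asymp\ln n$, Lemma~\ref{lem_facts} gives
\begin{align}\label{eq_small}
\gamma\Xi/A=o(1),\qquad b\gamma^2+\sqrt{c\gamma}=o(\ln n),\qquad \max\{1/\gamma,\,b,\,\Xi,\,c\}=n^{o(1)}.
\end{align}
We fix $d=\lceil C\gamma^{-2}\ln n\rceil$ and use the Johnson--Lindenstrauss lemma~\cite{JL,AV} in the following form.
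\begin{quote}
(JL) If two unit vectors with inner product $\rho$ are multiplied by a Gaussian matrix with $d$ columns, then the cosine of the angle between their images is within $\eps\gamma$ of $\rho$, except with probability $n^{-10}$.
\end{quote}
We now prove Theorem~\ref{thm_main}(a).\\

\noindent\textbf{Coding.} Let $A=(\frac12-\eps)\ln n$, $\ T=\max(b,\Xi)+10\ln n$, $\ X=\artanh(1-\eps)$ and $\gamma'=(1-3\eps)\gamma$. Draw one Gaussian matrix $\mathbf R\in\R^{D\times d}$. For $v\in\R^D$ write $\bar v=(v\mathbf R/\|v\mathbf R\|,\,0)\in\R^{d+1}$. Each training example is coded by applying an independent copy of $h_T$ to $\tilde Y\bar u$.

The candidate classifiers are the unit vectors
\[
\theta=\Big((1-\eps)\theta_0,\ \sqrt{1-(1-\eps)^2}\Big),
\]
where $\theta_0$ runs over an $\eps\gamma$-net $\mathcal N$ of the unit sphere of $\R^d$. We can take $\ln|\mathcal N|\le d\ln(3/\eps\gamma)=n^{o(1)}$. Each candidate defines a linear classifier on $\R^D$, because $\ip{\theta}{\bar u}$ has the sign of $\ip{\theta_0}{u\mathbf R}$. The variable $x_\theta=\artanh\ip{\theta}{Y\bar u}$ always lies in $[-X,X]$. Let $\theta^\circ$ be the candidate whose net point is closest to the normalized image of $\theta^*$. By (JL), $x_{\theta^\circ}\ge\gamma'$ except with probability $n^{-10}$ over $\mathbf R$ and the example.\\

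\noindent\textbf{Learning.} If $c\gamma'$ is smaller than the constant of Lemma~\ref{lem_loss}, then $L\le C$ and there is nothing to prove. Otherwise let $\ell$ be the loss of that lemma for the margin $\gamma'$. Given $\mathbf R$, put
\[
Q(\theta)=\E\left[\ell(x_\theta)\cosh x_\theta\right].
\]
By Fourier inversion, $\ell\le C\Xi e^A\le n$ everywhere. Therefore
\begin{align}\label{eq_Q}
\E_{\mathbf R}\,Q(\theta^\circ)\le C,\qquad \text{test error of }\theta\ \le\ Q(\theta)\,e^{-2(1-3\eps)\sqrt{c\gamma'}} .
\end{align}
From one codeword, compute
\[
V(\theta)=\mathrm{Re}\,\frac1{2\pi}\int_{-\Xi}^\Xi\hat\ell(\xi)Z_\xi(\theta)\,d\xi,\qquad
\hat Q(\theta)=\frac{(1-\eta)V(\theta)-\eta V(-\theta)}{1-2\eta}.
\]
The second formula is the usual correction for label noise~\cite{Nat}. By Theorem~\ref{thm_est}, $\E V(\theta)$ is within $1/n$ of $(1-\eta)Q(\theta)+\eta Q(-\theta)$. Hence $|\E\hat Q(\theta)-Q(\theta)|\le C/n$. Since $W+\Lambda_b=A$ on $[-\Xi,\Xi]$, Minkowski's inequality gives
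\[
\big(\E\,\hat Q(\theta)^2\big)^{1/2}\le C\,\Xi\,T^{5/2}e^{A}=n^{1/2-\eps+o(1)}.
\]
Split the $n$ codewords into $\lceil C\ln(n|\mathcal N|)\rceil=n^{o(1)}$ groups of nearly equal size. Average $\hat Q(\theta)$ within each group and take the median of these averages. By Chebyshev's inequality, a Chernoff bound and a union bound, with probability at least $1-1/n$ the median is within $1$ of $Q(\theta)$ for every candidate.

The learner returns the candidate $\hat\theta$ with the smallest median. On the event above, $Q(\hat\theta)\le Q(\theta^\circ)+2$. By (\ref{eq_Q}), the expected test error is at most
\[
Ce^{-2(1-3\eps)\sqrt{c\gamma'}}+1/n .
\]
Lemma~\ref{lem_facts} gives $2\sqrt{c\gamma}\ge(1-2\eps)L$, and (\ref{eq_small}) gives $1/n\le e^{-L}$. This proves part (a).\hfill$\Box$

\section{Lower Bounds for All Coding Schemes}\label{sec_lower}

Theorem~\ref{thm_hyper} and Lemma~\ref{lem_nu} together show that no code detects $\nu$ from $n$ examples.

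\begin{lemma}\label{lem_hidden}
Let $\Delta,x_0\in(0,5\gamma]$, and let $\nu$ be the measure of Lemma~\ref{lem_nu} or a translate of it. For $C_0$ large, the following holds for every $B$-bit code.
\begin{enumerate}
\item[(i)] If $A=(1+2\eps)\ln n$, then $\I(|P_\nu|)\le n^{-1-\eps}$.
\item[(ii)] If $A=(\frac12+2\eps)\ln n$, there is a probability measure $\lambda$ on $\{|x|\ge x_0\}$, not depending on the code, with
\begin{align}\label{eq_hidden}
\I\left(\min\left\{|P_\nu|,\ \frac{P_\nu^2}{P_\lambda+P_{x_0}}\right\}\right)\le n^{-1-\eps}.
\end{align}
If also $B\le(\ln n)/C_0$, one can take $\lambda=\delta_{x_0}$.
\end{enumerate}
\end{lemma}
\pf See Appendix~\ref{app_hidden}.\hfill$\Box$\\

We write $\nu=\frac12\|\nu\|(\mu_+-\mu_-)$, where $\mu_+$ and $\mu_-$ are mutually singular probability measures. Before any translation, $\mu_+$ has an atom of mass $2/\|\nu\|$ at zero, and all other mass of $\mu_+$ and $\mu_-$ lies in $[\Delta,\infty)$.

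\subsection{The Error Exponent: Parts (b) and (c)}

\noindent\textbf{The distributions.} Let $K\ge2$ be a constant. Let $e_1,\dots,e_K\in\R^{K-1}$ be unit vectors forming a regular simplex, so that $\sum_je_j=0$ and $\ip{e_i}{e_j}=-1/(K-1)$ for $i\ne j$. Put $\gamma_1=(1+\eps)\gamma$ and define
\[
\tanh\Delta=\frac K{K-1}\cdot\frac{\gamma_1}{1-\gamma_1},\qquad \tanh x_0=\frac{2\gamma_1}{1-\gamma_1}.
\]
If $\eta>0$ or $B\le(\ln n)/C_0$, take $A$, $\nu$ and $\lambda$ from Lemma~\ref{lem_hidden}(ii), with $\lambda=\delta_{x_0}$ when $\eta=0$. In the remaining case take $A$ and $\nu$ from Lemma~\ref{lem_hidden}(i), and put $\lambda=\delta_{x_0}$. Then (\ref{eq_hidden}) holds in all cases.

Draw a hidden standard Gaussian vector $a\in\R^d$, common to all examples. A vector of \emph{type} $(x,e)$ is
\[
v=\big(\sqrt{1-\gamma_1}\;g/\|g\|,\ \sqrt{\gamma_1}\;e\big),
\]
with $g$ as in (\ref{eq_g}). Its negative has type $(-x,-e)$. For $i=0,1,\dots,K$, an example from the distribution $\mathcal D_i$ is generated as follows.
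\begin{enumerate}
\item Choose $j\in\{1,\dots,K\}$ uniformly.
\item With probability $\frac12$, draw $v$ of type $(x,e_j)$, where $x\sim\mu_+$ if $j=i$ and $x\sim\mu_-$ if $j\ne i$.
\item Otherwise draw $v$ of type $(|x|,\tau e_j)$, where $x\sim\frac12(\lambda+\delta_{x_0})$ and $\tau$ is a uniform sign.
\item Choose $Y$ uniformly and put $u=Yv$.
\end{enumerate}
For $i\ge1$, every type that occurs in $\mathcal D_i$ satisfies $(1-\gamma_1)\tanh x+\gamma_1\ip{e_i}{e}\ge\gamma_1$. The pair $(a,g)$ is distributed as the Gaussian images of two unit vectors with inner product $\tanh x$. So, by (JL), the unit vector
\[
\theta_i=\big(\sqrt{1-\gamma_1}\;a/\|a\|,\ \sqrt{\gamma_1}\;e_i\big)
\]
satisfies $\ip{\theta_i}{v}\ge\gamma$ except with probability $n^{-10}$. Replacing each exceptional $v$ by $\theta_i$ gives a distribution with margin $\gamma$ for every $a$. This changes the test error, averaged over $a$ and the training set, by $O(n^{-9})$. All our lower bounds are $n^{-o(1)}$, so we may ignore the replacement.\\

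\noindent\textbf{The codewords do not reveal $i$.} Fix the coding maps and one training example. The coder's input is equivalent to the pair $(\tilde v,\tilde Y)$, where $\tilde v=\tilde Yu$ and $\tilde Y$ is an independent uniform sign. We also reveal to the learner the index $j$ and the sign $\sigma$ with which $e_j$ appears in $\tilde v$.

The laws of $(j,\sigma,\omega)$ under $\mathcal D_i$ and $\mathcal D_0$ differ only where $j=i$. Fix $j=i$ and $\sigma$. Then $\sigma\tilde v$ has a type of the form $(x,e_i)$, and the codeword is a randomized $B$-bit code of its Gaussian part. Let $P_x$ refer to this code. We use two facts.
\begin{itemize}
\item The two laws differ, through step 2, by $P_\nu$ times a factor in $[0,1]$.
\item Both laws are at least $(P_\lambda+P_{x_0})/C$, unless this factor is zero. Indeed, in step 3 the vector $\sigma\tilde v$ has type $(\tau|x|,e_i)$. If $\eta>0$, each value of $(\tau,\sigma)$ has probability at least $\eta/2$. If $\eta=0$, the factor vanishes for $\sigma=-1$, and for $\sigma=1$ we use $\tau=1$ and $\lambda=\delta_{x_0}$.
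\end{itemize}
Now $(\sqrt p-\sqrt q)^2\le\min\{|p-q|,(p-q)^2/q\}$. By (\ref{eq_hidden}), the squared Hellinger distance for one example, averaged over $a$, is at most $Cn^{-1-\eps}$. Given $a$ and the coding maps, the examples are independent, and squared Hellinger distance is subadditive over products. Hence the joint laws of $a$, the maps and the $n$ codewords under $\mathcal D_i$ and $\mathcal D_0$ are within $o(1)$ in total variation.\\

\noindent\textbf{Linear classifiers.} Let $\hat\theta''$ denote the last $K-1$ coordinates of $\hat\theta$. Since $\sum_i\ip{\hat\theta''}{e_i}=0$, there is an $i\ge1$ for which the event $\ip{\hat\theta''}{e_i}\le0$ has probability at least $1/K$ under $\mathcal D_0$. Its probability under $\mathcal D_i$ is then at least $1/(2K)$.

A test vector from $\mathcal D_i$ has type $(0,e_i)$ with probability $1/(K\|\nu\|)$. For this type, $g$ is symmetric about the origin. So on the event above, at least half of these vectors are misclassified. The expected test error is therefore at least
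\[
\frac1{4K^2\|\nu\|}\ \ge\ C^{-1}(1+c\Delta)^{-2}e^{-2\sqrt{c\Delta}}\ \ge\ C^{-1}e^{-2(1+\eps)\sqrt{c\Delta}} .
\]
Take $K=\lceil1/\eps\rceil+1$, so that $\Delta\le(1+3\eps)\gamma$. By Lemma~\ref{lem_facts}, $2\sqrt{c\gamma}\le(2A/\ln n)L$. This is $(1+4\eps)L$ for the first choice of $A$ and $(2+4\eps)L$ for the second. Part (b) follows.\\

\noindent\textbf{Arbitrary classifiers.} Take $K=2$, so that $e_2=-e_1$ and $\Delta\le2(1+2\eps)\gamma$. An example of type $(0,e_2)$ is distributed as an example of type $(0,e_1)$ with the label reversed. So the error rates of any classifier on these two types add up to one. For some $i\in\{1,2\}$, the expected rate on type $(0,e_i)$ is at least $\frac12$ when the learner is trained on $\mathcal D_0$. It is then at least $\frac12-o(1)$ when the learner is trained on $\mathcal D_i$. The expected test error is again at least $1/(C\|\nu\|)$, which proves part (c).\hfill$\Box$

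\subsection{Error Close to One Half: Part (d)}

We may assume $\eta=0$, since the coding maps can add label noise themselves. Put $\tanh(\Delta/2)=2\gamma$ and $A=(1+2\eps)\ln n$, and translate $\nu$ by $-\Delta/2$. Then $\mu_-$ is supported on $[\Delta/2,\infty)$. Since $c\Delta\le CL^2=o(1)$, Lemma~\ref{lem_nu}(ii) gives $\|\mu_\pm-\delta_{\mp\Delta/2}\|=o(1)$.

Following~\cite{DF}, we use two blocks with independent hidden vectors $a_1,a_2$. Let
\[
v=\tfrac1{\sqrt2}\big(g_1/\|g_1\|,\ g_2/\|g_2\|\big),
\]
where $g_k$ is generated from $(a_k,x_k)$ by (\ref{eq_g}), and put $u=Yv$ with $Y$ uniform. In the first distribution $(x_1,x_2)\sim\mu_-\times\mu_+$, and in the second $(x_1,x_2)\sim\mu_+\times\mu_-$. After the same negligible replacement as above, they have margin $\gamma$ with respect to $(a_1/\|a_1\|,0)$ and $(0,a_2/\|a_2\|)$, respectively.

Compare each of them with $\mu_-\times\mu_-$. Only one block changes. Once the hidden vector of the other block is fixed, that block is part of the randomness of the code. By Lemma~\ref{lem_hidden}(i), the joint law of $a_1$, $a_2$, the maps and the codewords changes by at most $n\cdot n^{-1-\eps}=o(1)$ in total variation.

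Up to mass $o(1)$, the two distributions have $(x_1,x_2)=(\Delta/2,-\Delta/2)$ and $(-\Delta/2,\Delta/2)$. For every $a_1,a_2$, these two choices differ exactly by reversing the label. So the two test errors of any classifier add up to at least $1-o(1)$, and one of the two expected errors is at least $\frac12-o(1)$.\hfill$\Box$

\section{The 1-Bit Scheme $h_1$ and Comparisons with $h_T$}\label{sec_h1}

The scheme $h_1$ of~\cite{Cha,LMS} records the signs of $\ip{r_1}{v},\dots,\ip{r_B}{v}$. It needs only $B$ projections, whereas $h_T$ may need very many. We use it in place of $h_T$ in Section~\ref{sec_upper}, again with fresh vectors $r_j$ for every example.

\begin{theorem}\label{thm_sign}
There is an absolute constant $\kappa_0>0$ such that, in the setting of Theorem~\ref{thm_main} with $B\ge2$ and $C_0$ large enough, the scheme $h_1$ achieves expected test error at most $C_0e^{-\kappa_0L}$. If also $B\ge C_0\ln n$, it achieves
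\[
C_0\exp\left(-(1-\eps)(\pi\ln2)^{-1/4}L\right),\qquad\text{where }(\pi\ln2)^{-1/4}=0.823\ldots
\]
\end{theorem}
\pf See Appendix~\ref{app_sign}.\hfill$\Box$\\

Signs therefore achieve the sample size in Corollary~\ref{cor}, up to the constants implicit there. When $B\gg\ln n$, (\ref{eq_largeB}) shows that they match the exponent $L$ with at most about $\pi\ln2\approx2.18$ times as many bits.

\section{Future Work}\label{sec_future}

Two constants remain undetermined. Without label noise and for $B\gtrsim\ln n$, we locate the optimal exponent only between $L$ and $2L$. For learners that may return nonlinear classifiers, we lose a further factor of $\sqrt2$.

Our results count bits and examples, not running time. The learner of Section~\ref{sec_upper} searches a net of exponential size, and the encoder $h_T$ is also slow. It would be useful to know how much of the exponent can be achieved efficiently.

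\section{Conclusion}\label{sec_conclusion}

For training a large-margin linear classifier, the value of a $B$-bit code is governed by the frequencies of $\artanh\rho$ that can be estimated from it. The threshold-and-hash scheme pays a variance of about $e^{2\Lambda_b(\xi)}$ for frequency $\xi$, and a weighted hypercontractive inequality shows that no scheme gives a better error exponent under label noise. Extra examples are a poor substitute for bits. At a fixed test error, and as long as $B\gg\ln n$, the required code length is of order $1/(\gamma^2\ln^3n)$.

\appendix

\section{Proof of Theorem~\ref{thm_est}}\label{app_est}

\noindent\textbf{A Fourier integral.} For $q>0$ and $|\xi|\le q$, we claim that
\begin{align}\label{eq_bessel}
S_q(\xi):=\int e^{i\xi s-q\sinh^2s}\,ds\ \ge\ e^{-\Lambda_q(\xi)}\int e^{-q\sinh^2s}\,ds\ \ge\ \frac{e^{-\Lambda_q(\xi)}}{C\sqrt{1+q}} .
\end{align}
The integral is a Bessel function of imaginary order, and we use its steepest descent path~\cite{Tem}. By symmetry assume $\xi\ge0$. Move the contour to $s+iy(s)$, where $0\le y(s)\le\pi/4$ is defined by
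\[
\sin2y(s)=\frac\xi q\cdot\frac{2s}{\sinh2s}.
\]
This is allowed because the integrand is entire, $y(s)\to0$ as $|s|\to\infty$, and the integrand tends to zero between the two contours. We have $\sinh^2(s+iy)=-\sin^2y+\sinh^2s\cos2y+\frac i2\sinh2s\sin2y$. So on the new contour the exponent is real, and it equals
\[
-\xi y+q\sin^2y-q\sinh^2s\cos2y\ \ge\ -\Lambda_q(\xi)-q\sinh^2s .
\]
The line element is $(1+iy'(s))\,ds$, and the odd term $iy'(s)$ contributes nothing. This proves (\ref{eq_bessel}).\\

\noindent\textbf{The statistic.} Put $b'=\max(b,|\xi|)$. On the cone $t>|a|$ of the $(t,a)$ plane, use the coordinates
\[
t=\sqrt{2q}\cosh s,\qquad a=\sqrt{2q}\sinh s,\qquad dt\,da=dq\,ds .
\]
Fix a smooth probability density $\chi$ supported in $[0,1]$. Let $G(t,a)=e^{i\xi s}\chi(q-b')$ on the cone and $G=0$ elsewhere. We have $\partial_tq=t$ and $\partial_ts=-a/(2q)$, and $q\ge b'\ge|\xi|$ on the support of $G$. Hence, on this support,
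\begin{align}\label{eq_G}
|\partial_tG|\le Ct,\qquad \frac{\bar\Phi(t)}{\phi(a)}\le\frac{\phi(t)}{t\,\phi(a)}\le\frac{e^{-b'}}t .
\end{align}
Given the threshold $t$, let $N=\lceil1/\bar\Phi(t)\rceil$ and $p_t=\Pr(J\le N)\ge\frac12$. Define
\[
g_t(a)=\frac{T\,\bar\Phi(t)}{p_t\,\phi(a)}\,\partial_tG(t,a),\qquad
Z=\sum_{j=1}^N\frac{2^B\,\mathbf 1\{H(j)=h_T(v)\}-1}{2^B-1}\;g_t(\ip{r_j}{\theta}).
\]
Condition on $t$ and on all the $r_j$. The fraction in $Z$ equals $1$ for $j=J$. For $j\ne J$ the fractions are independent, with mean zero and variance $1/(2^B-1)\le2e^{-b}$.\\

\noindent\textbf{Second moment.} By (\ref{eq_G}), $|g_t|\le CTe^{-b'}$ and
\[
N\int|g_t(a)|^2\phi(a)\,da\le CT^2\int_{-t}^t\frac{\bar\Phi(t)}{\phi(a)}|\partial_tG|^2\,da\le CT^4e^{-b'}.
\]
Therefore $\E|Z|^2\le CT^2e^{-2b'}+CT^4e^{-b-b'}\le CT^4e^{-b-b'}$.\\

\noindent\textbf{Mean.} Given $t$, the vector $r_J$ is independent of $J$ and is distributed as a Gaussian vector $r$ conditioned on $\ip{r}{v}>t$. Also,
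\[
\Pr\big(\ip{r}{v}>t\ \big|\ \ip{r}{\theta}=a\big)=\bar\Phi(t\cosh x-a\sinh x).
\]
It follows that
\[
\E Z=\int_0^T\!\!\int\partial_tG(t,a)\,\bar\Phi(t\cosh x-a\sinh x)\,da\,dt .
\]
On the cone, $t\cosh x-a\sinh x=\sqrt{2q}\cosh(s-x)$, and this is at least $te^{-X}$. So extending the integral to all $t>0$ changes it by at most $C\int_T^\infty t^2\bar\Phi(te^{-X})\,dt\le Ce^{-4T}$. After integration by parts in $t$, the extended integral is
\[
\cosh x\iint e^{i\xi s}\chi(q-b')\,\phi\big(\sqrt{2q}\cosh(s-x)\big)\,dq\,ds=\sigma\,e^{i\xi x}\cosh x ,
\]
where $\sigma=(2\pi)^{-1/2}\int\chi(q-b')e^{-q}S_q(\xi)\,dq$. Since $\Lambda_q$ decreases in $q$, (\ref{eq_bessel}) gives
\[
\sigma\ge C^{-1}T^{-1/2}e^{-b'-\Lambda_{b'}(\xi)}\ge C^{-1}e^{-3T}.
\]
Put $Z_\xi(\theta)=Z/\sigma$. Its bias is at most $Ce^{-T}$, and its second moment is at most $CT^5e^{b'-b+2\Lambda_{b'}(\xi)}$. If $|\xi|\le b$, the last exponent is $2\Lambda_b(\xi)$. If $|\xi|>b$, it is $\pi|\xi|/2-b$, which is again $2\Lambda_b(\xi)$.\hfill$\Box$

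\section{Proof of Theorem~\ref{thm_hyper}}\label{app_hyper}

Write $\zeta=x+iy$, $z=\tanh\zeta$ and $s=\tanh x'$. We have
\[
1-|z|^2=\frac{\cos2y}{|\cosh\zeta|^2},\qquad 1-s^2=\frac1{\cosh^2x'},\qquad
|1-sz|^2=\frac{\cosh(2x-2x')+\cos2y}{2|\cosh\zeta|^2\cosh^2x'} .
\]
So $\kappa\in[0,1]$ satisfies
\begin{align}\label{eq_kappa}
2\kappa|1-sz|^2=(1+\kappa)(1-s^2)(1-|z|^2).
\end{align}
Let $\mathcal B(F,G)=|F|^2G^{-\kappa}$ for $F\in\mathbb C$ and $G>0$. Half of its second derivative in the direction $(\alpha,\beta)\in\mathbb C\times\R$ is
\[
\mathcal H(\alpha,\beta)=G^{-\kappa}\left[|\alpha|^2-2\kappa\,\mathrm{Re}(\bar F\alpha)\frac\beta G+\frac{\kappa(1+\kappa)}2|F|^2\frac{\beta^2}{G^2}\right].
\]
With $\beta_1=|F\beta|/G$, we get
\begin{align}\label{eq_hess}
G^\kappa\big[\mathcal H(\alpha,\beta)-\mathcal H(z\alpha,s\beta)\big]\ge(1-|z|^2)|\alpha|^2-2\kappa|1-sz||\alpha|\beta_1+\tfrac{\kappa(1+\kappa)}2(1-s^2)\beta_1^2\ge0,
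\end{align}
because the middle expression is a perfect square by (\ref{eq_kappa}).

Now let $F$ be a polynomial on $\R^d$. Let $G$ be smooth, bounded, bounded away from zero, and with bounded derivatives. For $t\in[0,1]$ and $p,p'\in\R^d$, define
\[
\tilde F=\Big(e^{\frac12(1-t)(1-z^2)\nabla^2}F\Big)(p+zp'),\qquad
\tilde G=\Big(e^{\frac12(1-t)(1-s^2)\nabla^2}G\Big)(p+sp').
\]
The first exponential is a finite series on polynomials, and the second is the heat semigroup. Both $\tilde F$ and $\tilde G$ are annihilated by $\mathcal L=\partial_t+\frac12\nabla_p^2-\frac12\nabla_{p'}^2$. Moreover, $\nabla_{p'}\tilde F=z\nabla_p\tilde F$ and $\nabla_{p'}\tilde G=s\nabla_p\tilde G$.

Let $I(t)=\E\,\mathcal B(\tilde F,\tilde G)$, where $p$ and $p'$ are independent centered Gaussian vectors with covariances $t\,\mathrm{Id}$ and $(1-t)\,\mathrm{Id}$. All derivatives of the integrand grow at most polynomially. So the heat equation, the chain rule and (\ref{eq_hess}) give
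\[
I'(t)=\E\,\mathcal L\,\mathcal B(\tilde F,\tilde G)=\E\sum_{k=1}^d\Big[\mathcal H(\partial_{p_k}\tilde F,\partial_{p_k}\tilde G)-\mathcal H(z\,\partial_{p_k}\tilde F,s\,\partial_{p_k}\tilde G)\Big]\ge0 .
\]
By Mehler's formula, $I(0)\le I(1)$ says that
\[
\E\,|U_zF|^2(U_sG)^{-\kappa}\le\E\,|F|^2G^{-\kappa}.
\]
Take $G=U_rf+\tau$ with $0<r<1$ and $\tau>0$. First let $F\to f$ in $L^2$, using that $U_z$ is a contraction and both weights are bounded. Then let $r\to1$ by dominated convergence, and $\tau\to0$ by monotone convergence. This gives (\ref{eq_hyper}).

For a code, put $p_\omega=\E f_\omega$. We have $P_{x'}+P_0\ge P_{x'}^\kappa\,p_\omega^{1-\kappa}$ and $\E f_\omega^{2-\kappa}\le p_\omega$. Hence the left side of (\ref{eq_codebound}) is at most
\[
\sum_\omega p_\omega^\kappa\le2^{B(1-\kappa)}.
\]
Finally, $1-\kappa\le1$, and $1-\kappa\le(1-\cos2y)+\big(1-1/\cosh(2x-2x')\big)\le2\sin^2y+2(x-x')^2$.\hfill$\Box$

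\section{Proof of Lemma~\ref{lem_loss}}\label{app_loss}

\noindent\textbf{Factorization.} This part is also used in Appendix~\ref{app_nu}. Let
\[
\psi(t)=\mathbf 1_{\{t\ge0\}}\,\frac1\pi\int W(\xi)e^{i\xi t}\,d\xi .
\]
Then $\psi$ is real and $|\psi|\le c$. Since $W$ is Lipschitz with compact support, $(1+t)\psi\in L^2$, and so $\psi\in L^1$. Its Laplace transform is
\[
\Psi(p)=\int_0^\infty e^{-pt}\psi(t)\,dt=\frac1\pi\int\frac{W(\xi)}{p-i\xi}\,d\xi,\qquad \mathrm{Re}\,p>0 .
\]
On the imaginary axis, Fourier inversion, Plancherel's theorem and the last formula give
\begin{align}\label{eq_Psi1}
&\mathrm{Re}\,\Psi(i\xi)=W(\xi),\qquad \int|\Psi'(i\xi)|^2\,d\xi=2\int W'(\xi)^2\,d\xi,\\ \label{eq_Psi2}
&|\Psi(i\xi)|\le2c/|\xi|\quad\text{and}\quad|\Psi'(i\xi)|\le4c/\xi^2\qquad\text{for }|\xi|\ge2\Xi .
\end{align}
Let $k_\pm=\sum_{j\ge1}(\pm\psi)^{*j}/j!$, where $*j$ denotes a convolution power. These are real integrable functions on $[0,\infty)$ with Laplace transforms $e^{\pm\Psi}-1$. From $|\psi^{*j}(t)|\le c^jt^{j-1}/(j-1)!$ and $\sum_{j\ge0}r^j/(j!)^2\le e^{2\sqrt r}$, we get
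\begin{align}\label{eq_k}
|k_\pm(t)|\le c\,e^{2\sqrt{ct}},\qquad 1+\int_0^t|k_\pm|\le e^{2\sqrt{ct}} .
\end{align}
Since $\mathrm{Re}\,\Psi(i\xi)\ge0$ and $\Xi\le\pi c$, (\ref{eq_Psi2}) also gives
\begin{align}\label{eq_kminus}
|e^{-\Psi(i\xi)}-1|\le C\min(1,c/|\xi|),\qquad\text{and hence}\qquad\int k_-^2\le Cc .
\end{align}

\noindent\textbf{Growth of $k_+$.} Suppose that $\gamma\Xi/A$ is small and $c\gamma$ is large, in terms of $\eps$. Put $s=\sqrt{c\gamma}/(1+\eps)$ and $p=c/s$. Then $\Xi^2/p^2\le\Xi^2\gamma/c\le\pi\gamma\Xi/A\le\eps^2/4$. Therefore
\[
\Psi(p)=\frac1\pi\int\frac{p\,W(\xi)}{p^2+\xi^2}\,d\xi\ge(1-\eps^2/4)s,\qquad
\int_0^\infty e^{-pt}|k_+(t)|\,dt\ge e^{(1-\eps^2/4)s}-1 .
\]
Substitute $t=s^2r^2/c$. By (\ref{eq_k}), the region $|r-1|>\eps$ contributes at most
\[
\int_{r>0,\ |r-1|>\eps}2s^2r\,e^{s-s(1-r)^2}\,dr\le Cs^2e^{(1-\eps^2/2)s}.
\]
For large $s$, the region $|r-1|\le\eps$ must then contribute at least $\frac12e^{(1-\eps^2/4)s}$. In this region $t\le\gamma$ and $pt\ge(1-\eps)^2s$. Hence $\int_0^\gamma|k_+|\ge\frac12e^{2(1-\eps)s}$. By the Cauchy--Schwarz inequality,
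\begin{align}\label{eq_growth}
\frac1c\int_0^\gamma k_+^2\ge\frac{e^{4(1-\eps)s}}{4c\gamma}\ge e^{4(1-3\eps)\sqrt{c\gamma}} .
\end{align}

\noindent\textbf{The loss.} The function $f(t)=k_+(t)-k_-(-t)$ has Fourier transform $e^{\Psi(i\xi)}-e^{-\overline{\Psi(i\xi)}}$. By (\ref{eq_Psi1}), its modulus is $2\sinh W(\xi)$, which vanishes outside the support of $W$.

We carry out this construction with $(A/2,b/2)$ in place of $(A,b)$. This replaces $W(\xi)$, $\Xi$ and $c$ by $\frac12W(2\xi)$, $\Xi/2$ and $c/4$. In terms of the original quantities, (\ref{eq_kminus}) and (\ref{eq_growth}) show that the resulting $f$ satisfies
\[
|\hat f(\xi)|\le e^{W(2\xi)/2}\mathbf 1_{\{|\xi|\le\Xi/2\}},\qquad \frac4c\int_{-\infty}^0f^2\le C,\qquad \frac4c\int_0^\gamma f^2\ge e^{2(1-3\eps)\sqrt{c\gamma}} .
\]
Define
\[
\ell(x)=\frac4c\int_0^{X+1}f(\gamma-x-r)^2\,dr .
\]
For $x\ge\gamma$, the argument of $f$ is never positive. For $-X\le x\le0$, it covers $[0,\gamma]$. This gives the two pointwise bounds. Since $W$ is concave on its support,
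\[
\big|\widehat{f^2}\big|\le\frac1{2\pi}|\hat f|*|\hat f|\le\frac\Xi{2\pi}\,e^{W}\mathbf 1_{[-\Xi,\Xi]}.
\]
The bound on $\hat\ell$ now follows from $\Xi\le\pi c$.\hfill$\Box$

\section{Proof of Lemma~\ref{lem_nu}}\label{app_nu}

We use Carlson's inequality $\|g\|_1^2\le2\pi\|g\|_2\|tg\|_2$ for functions $g(t)$ on $\R$. Consider the following measures on $[0,\infty)$:
\[
m=(\delta_0+k_-)*(\delta_0-ce^{-ct}\,dt)^{*2},\qquad o=(\delta_0+k_+)*(\delta_0+c\,dt)^{*2}.
\]
Their Laplace transforms are reciprocal, so $m*o=\delta_0$. We can write $m=\delta_0+k$ with $k\in L^1$, and
\[
\hat m(\xi)=h(\xi)e^{-\Psi(i\xi)},\qquad h(\xi)=\left(\frac{i\xi}{i\xi+c}\right)^2 .
\]
By (\ref{eq_kminus}), $|\hat k|\le C\min(1,c/|\xi|)$, so $\|k\|_2^2\le Cc$. Furthermore,
\begin{align}\label{eq_mhat}
|\hat m|\le e^{-W},\qquad|\hat m'|\le e^{-W}E,\qquad\text{where }E(\xi)=|h'(\xi)|+|h(\xi)\Psi'(i\xi)| .
\end{align}
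We claim that $\|E\|_2^2\le C/c$. We have $|h'|\le2c/(\xi^2+c^2)$ everywhere. For $|\xi|\ge2\Xi$, (\ref{eq_Psi2}) gives $|h\Psi'|\le4c/(\xi^2+c^2)$. For $|\xi|\le2\Xi$, we have $|h|\le(2\Xi/c)^2\le CA^{-2}$, while $\int|\Psi'|^2\le CA^2/\Xi$ by (\ref{eq_Psi1}) and Lemma~\ref{lem_facts}. This range therefore contributes at most $C/(A^2\Xi)\le C/c$, which proves the claim. It follows that $\|tk\|_2^2\le C/c$, and Carlson's inequality gives $\|m\|\le C$.

Let $q=o|_{[0,\Delta)}-\delta_\Delta$ and define $\nu=m*q$.\\

\noindent\textbf{(i)} By (\ref{eq_k}), $\|o|_{[0,\Delta)}\|\le M$. So $\|q\|\le2M$ and $\|\nu\|\le CM$. On $[0,\Delta)$ we have $\nu=m*o=\delta_0$. Also, $\nu(\R)=0$ because $\hat m(0)=0$.\\

\noindent\textbf{(ii)} Suppose $c\Delta\le1$, and put $g=k-k(\cdot-\Delta)$. Then
\[
\nu-(\delta_0-\delta_\Delta)=m*o|_{(0,\Delta)}+g .
\]
The first term has norm at most $C(M-1)\le C\sqrt{c\Delta}$. For the second,
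\[
\|g\|_2^2\le C\int\frac{c^2}{\xi^2}\min(1,\xi^2\Delta^2)\,d\xi\le Cc^2\Delta,\qquad
\|tg\|_2\le2\|tk\|_2+\Delta\|k\|_2\le Cc^{-1/2}.
\]
Carlson's inequality gives $\|g\|_1\le C(c\Delta)^{1/4}$.\\

\noindent\textbf{(iii)} Let $y_j=\Lambda_b'(j)$, so that $jy_j-b\sin^2y_j=\Lambda_b(j)$. Define $\tilde m_j$ to be the function with Fourier transform
\[
\hat m(\xi)\,(1-|\xi-j|)_+\,e^{-\xi y_j},
\]
and put $m_j=\tilde m_j*q$. We have $\|E\|_2\le C$ and $|W'|\le\pi$. So by (\ref{eq_mhat}), this transform and its derivative have $L^2$ norm at most $Ce^{-W(j)-jy_j}$. By Carlson's inequality,
\[
e^{b\sin^2y_j}\|m_j\|_1\le CMe^{-W(j)-\Lambda_b(j)}=CMe^{-\max(A,\Lambda_b(j))}.
\]
By convexity, $\Lambda_b(j)\ge A|j|/\Xi$ for $|j|\ge\Xi$. Summing over $j$ gives $S\le CM\Xi e^{-A}$.

The identity holds for $F(\zeta)=e^{-i\xi\zeta}$ with $\xi\in\R$, because $\sum_j(1-|\xi-j|)_+=1$. For general $F$ and $\tau>0$, a contour shift shows that the Fourier transform of $F(\zeta)e^{-\tau\zeta^2}$ is $O(e^{-|\xi|})$. On the strip $|\mathrm{Im}\,\zeta|\le\pi/4$, this function is therefore an absolutely and uniformly convergent integral of exponentials. The identity holds for it by Fubini's theorem. Letting $\tau\to0$ completes the proof, by dominated convergence.\hfill$\Box$

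\section{Proof of Lemma~\ref{lem_hidden}}\label{app_hidden}

Lemma~\ref{lem_nu}(iii) is preserved when $\nu$ and all the $m_j$ are translated together. By (\ref{eq_small}), $S\le n^{o(1)}e^{-A}$. Applying the identity to $F=\tanh^k$ for every $k\ge0$ and comparing Hermite expansions gives, in $L^2$,
\[
P_\nu=\sum_j\int P_{x+iy_j}\,m_j(x)\,dx .
\]
Put $w_j=e^{b\sin^2y_j}$. Suppose that a map $x\mapsto x'$ and a number $\Gamma$ are such that the right side of (\ref{eq_codebound}) is at most $\Gamma e^{2b\sin^2y}$ for all $x$ and $y$. Let $\lambda$ be the image under this map of the probability measure $S^{-1}\sum_jw_j|m_j(x)|\,dx$. By the Cauchy--Schwarz inequality,
\[
P_\nu^2\le\left(\sum_j\frac1{w_j}\int\frac{|P_{x+iy_j}|^2}{P_{x'}+P_0}\,|m_j(x)|\,dx\right)\cdot S\,(P_\lambda+P_0).
\]
Theorem~\ref{thm_hyper} then gives
\begin{align}\label{eq_chi}
\I\left(\frac{P_\nu^2}{P_\lambda+P_0}\right)\le\Gamma S^2 .
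\end{align}

\noindent\textbf{(i)} Take $x'=x$ and $\Gamma=1$. Since $\I(P_\lambda+P_0)=2$, we get $\I(|P_\nu|)\le\sqrt2\,S\le n^{-1-2\eps+o(1)}$.\\

\noindent\textbf{(ii)} Take $x'=x$ for $|x|\ge x_0$ and $x'=x_0$ otherwise, with $\Gamma=e^{8bx_0^2}$. If $B\le(\ln n)/C_0$, we may instead take $x'=x_0$ for all $x$, with $\Gamma=e^b$. In both cases $\Gamma=n^{o(1)}$, so $\Gamma S^2\le n^{-1-4\eps+o(1)}$.

It remains to replace $P_0$ by $P_{x_0}$. Borell's reverse hypercontractive inequality~\cite{Bor} states that $\|U_sf\|_q\ge\|f\|_p$ for $f\ge0$, $\ q\le p<1$ and $0\le s\le\sqrt{(1-p)/(1-q)}$. Use it with
\[
s=\tanh x_0,\qquad q=-1/\eps,\qquad p=1-(1-q)s^2 .
\]
Since $f_\omega^p\ge f_\omega$, it gives $\E_aP_{x_0}^{-1/\eps}\le p_\omega^{-1/(\eps p)}$, where $p_\omega=\E f_\omega$. By Markov's inequality,
\[
\Pr_a\big(P_{x_0}<n^{-\eps}p_\omega\big)\le n^{-1}p_\omega^{-\beta},\qquad\text{where }\beta=\frac{1/p-1}\eps\le C\gamma^2\le1 .
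\]
Let $\Omega$ be the set of pairs $(a,\omega)$ with $P_\lambda+P_{x_0}<n^{-\eps}P_0$. Then
\[
\I\big(\mathbf 1_\Omega(P_\lambda+P_0)\big)\le2\,\I(\mathbf 1_\Omega P_0)\le\frac2n\sum_\omega p_\omega^{1-\beta}\le\frac2n\,e^{b\beta}=n^{-1+o(1)}.
\]
By (\ref{eq_chi}) and the Cauchy--Schwarz inequality, $\I(\mathbf 1_\Omega|P_\nu|)\le n^{-1-2\eps+o(1)}$. Outside $\Omega$ we have $P_\lambda+P_0\le2n^\eps(P_\lambda+P_{x_0})$. So that region contributes at most $2n^\eps\Gamma S^2\le n^{-1-3\eps+o(1)}$ to (\ref{eq_hidden}).\hfill$\Box$

\section{Proof of Theorem~\ref{thm_sign}}\label{app_sign}

Let $H_k$ be the orthonormal Hermite polynomials, and write $\sgn=\sum_{k\text{ odd}}s_kH_k$. The classical identity $\sum_ks_k^2\rho^k=\frac2\pi\arcsin\rho$ gives $s_1^2=2/\pi$, and $s_k^2\asymp k^{-3/2}$ for odd $k$. If $\ip{\theta}{v}=\rho$, then $\E[\sgn\ip{r}{v}\,H_k(\ip{r}{\theta})]=s_k\rho^k$. So from one sign bit we can compute
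\[
V_\tau=\sgn\ip{r}{v}\sum_{k\text{ odd}}\frac{(-1)^{(k-1)/2}\,\tau^k}{k!\,s_k}\,H_k(\ip{r}{\theta}),
\]
which has mean $\sin(\tau\rho)$. Its second moment is $\sum_{k\text{ odd}}\tau^{2k}/(k!\,s_k)^2$. This is at most $\frac\pi2\tau^2+C\tau^6$ for $|\tau|\le1$, and at most $e^{C|\tau|}$ for $|\tau|\ge1$.

With $V'$ computed from a second bit, the statistic
\[
1-2V_{\tau/2}V'_{\tau/2}+\tfrac i2\left(V_\tau+V'_\tau\right)
\]
has mean $e^{i\tau\rho}$. Its second moment is at most $1+\frac\pi4\tau^2+C\tau^4$ for $|\tau|\le1$, and at most $e^{C|\tau|}$ for $|\tau|\ge1$. Multiply $\lfloor B/2\rfloor$ independent copies with $\tau=\xi/\lfloor B/2\rfloor$. The product $Z_\xi(\theta)$ has mean $e^{i\xi\rho}$, and
\begin{align}\label{eq_sign}
\ln\E|Z_\xi(\theta)|^2\le C\min(\xi^2/B,\,|\xi|)\le2K_0\Lambda_b(\xi)
\end{align}
for an absolute constant $K_0\ge1$.

Now repeat Section~\ref{sec_upper} with $Q(\theta)=\E\,\ell(\ip{\theta}{Y\bar u})$ and $A=(\ln n)/(4K_0)$. We have $X\ge1$ for small $\eps$, so (\ref{eq_Q}) still holds. By (\ref{eq_sign}), $|\hat\ell(\xi)|\,(\E|Z_\xi|^2)^{1/2}\le Ce^{K_0A}=Cn^{1/4}$ for $|\xi|\le\Xi$, which is enough for the median step. By Lemma~\ref{lem_facts}, $2\sqrt{c\gamma}\ge L/(2K_0)$. This proves the first claim.

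If $B\ge C_0\ln n$, take $A=(\frac12-\eps)\ln n$ and build $\ell$ with $b^*=B/\pi$ in place of $b$. Then $\Xi\asymp\sqrt{B\ln n}=o(B)$, so $\tau=o(1)$ for all $|\xi|\le\Xi$. Hence
\[
\ln\E|Z_\xi(\theta)|^2\le(1+o(1))\frac{\pi\xi^2}{2B}\le(2+o(1))\Lambda_{b^*}(\xi).
\]
The argument of Section~\ref{sec_upper} therefore gives the exponent (\ref{eq_L}) with $b^*$ in place of $b$. By (\ref{eq_largeB}), this is $(1+o(1))(b^*/b)^{1/4}L=(1+o(1))(\pi\ln2)^{-1/4}L$.\hfill$\Box$

\end{document}
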